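# Causal inference with confounders missing not at random and no complete cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** When confounders are missing not at random but independently of the outcome, the existing theory identifies causal effects under a completeness condition and a positive probability of observing all confounders together. We replace the second requirement with two weaker rank conditions, which can hold even if every unit has a missing confounder. For regular distributions, they are necessary and sufficient for identifying the joint distribution. For any combination of continuous and categorical confounders, we give explicit inequalities that decide whether a set of missingness patterns permits identification. With $p$ binary confounders, generic identification is possible when no unit reports more than about $0.227p$ of them, and this constant is sharp. We also give a root-$n$ consistent estimator for categorical confounders.

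*Keywords*: Completeness; Missingness pattern; Outcome-independent missingness; Positivity; Rank condition

## 1 Introduction

Adjustment for confounding uses the joint distribution of the treatment, the outcome and all confounders (Rosenbaum and Rubin, 1983). Confounders such as income often go unreported for reasons related to their values. They are then missing not at random (Rubin, 1976), and the observed data alone do not determine this distribution.

Extending Ding and Geng (2014), Yang et al. (2019, Theorem 2) identified the joint distribution under three assumptions: outcome-independent missingness, bounded completeness, and a complete-case probability bounded away from zero. In their argument the outcome acts as a shadow variable (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2018). Later work has relaxed completeness. Li et al. (2023) characterized the mean functionals that are identifiable without it, and Chen et al. (2026) derived sharp bounds. Zuo and Yang (2026) identified conditional effects when the treatment and outcome may also be missing.

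All of these results start from the complete cases. There may be none, for example when we pool studies that each omit a different confounder. Then even the regression of the outcome on the confounders is not directly available. Phung et al. (2025, Appendix A) gave an example of identification without complete cases, which relies on a sparse graph for the incomplete variables.

We show that outcome-independent missingness and completeness can identify causal effects without complete cases, and with no parametric model or independence restriction on the confounders. Theorem 1 contains the theorem of Yang et al. (2019) as a special case. Theorem 2 shows that its rank conditions are necessary for regular distributions. Theorem 3 classifies the sets of missingness patterns: each gives identification either for generic mechanisms or for no regular distribution. We retain completeness throughout.

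Our linear algebra has classical origins. Lemma 1 is the rank condition of Koopmans et al. (1950), which Liao et al. (2003) used for matrix factorizations with known zeros. Fritzilas et al. (2010) characterized generic uniqueness of such factorizations by matchings. Katz-Samuels et al. (2019) studied mixtures with known zeros under joint irreducibility, which is stronger than linear independence. The new elements here are the application to missing confounders, the treatment of incompletely observed continuous confounders, and the explicit solution of the matching problem for missingness patterns.

## 2 Setup and assumptions

### 2.1 Potential outcomes and causal effects

Let $A\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ integrable potential outcomes, $Y=Y(A)$ the outcome, and $X=(X_1,\ldots,X_p)$ the confounders. Our target is $\tau=E\{Y(1)-Y(0)\}$.

**Assumption 1.** $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$, and $0<\mathrm{pr}(A=1\mid X)<1$ almost surely.

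With $\mu_a(X)=E(Y\mid A=a,X)$, Assumption 1 gives
$$
\tau=E\{(2A-1)Y\}+E\{(1-A)\mu_1(X)-A\mu_0(X)\}. \tag{1}
$$

### 2.2 Missingness patterns and completeness

Let $R\subseteq\{1,\ldots,p\}$ index the confounders recorded for a unit, and let $\mathcal R$ be the set of possible patterns. We observe $(A,R,X_R,Y)$. The complete pattern, written $1_p$, need not belong to $\mathcal R$. Let $X_*$ be a possibly empty subvector of $X$ that every pattern records. Two distributions of $(A,X,Y,R)$ are *observationally equivalent* if they induce the same distribution of the observed data.

**Assumption 2 (Outcome-independent missingness).** $R\perp\!\!\!\perp Y\mid(A,X)$.

**Assumption 3 (Bounded completeness).** For $a=0,1$ and every bounded $h$, if $E\{h(X)\mid A=a,X_*,Y\}=0$ almost surely, then $h(X)=0$ almost surely given $A=a$.

### 2.3 Complete-case positivity

The assumption we wish to remove is the following.

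**Assumption 4.** For some $c>0$, $\mathrm{pr}(R=1_p\mid A,X)\ge c$ almost surely.

Yang et al. (2019) imposed Assumptions 2 and 4, together with bounded completeness in $Y$ of the complete-case density $f(A=a,X,Y,R=1_p)$. These imply Assumption 3, as we see by applying their completeness condition to the bounded function $h(X)/\mathrm{pr}(R=1_p\mid A=a,X)$.

## 3 Nonparametric identification

### 3.1 Identification strategy

Choose a set $D$ of categorical confounders outside $X_*$, where $X_j$ has $J_j\ge2$ levels for $j\in D$. Write $X=(W,Z)$ with $Z=(X_j)_{j\in D}$. The vector $W$ includes $X_*$ and may have components of any type. Either $W$ or $Z$ may be empty.

For $S\subseteq D$, let $J_S=\prod_{j\in S}J_j$, with $J_\emptyset=1$. Then $Z$ takes values in a product set $\mathcal Z$ of size $q=J_D$. Write $z_r$ for the subvector of $z$ indexed by $r\cap D$, and $\mathcal R_W$ for the set of patterns that record all of $W$.

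We call $O=(R,Z_R)$ the *profile* of a unit. A profile $o=(r,s)$ is *compatible* with $z$ if $z_r=s$. A *mechanism matrix* is a non-negative matrix with rows indexed by profiles and columns by $\mathcal Z$, whose columns sum to one and whose entries vanish at incompatible pairs. The missing data mechanism is described by the mechanism matrices
$$
\Pi_a(w)=\{\mathrm{pr}(O=o\mid A=a,W=w,Z=z)\}_{o,z}.
$$
Let $e_o$ and $e_z$ denote standard basis vectors. Assumption 2 states that
$$
E(e_O\mid A=a,X,Y)=\Pi_a(W)e_Z. \tag{2}
$$

We use variation in the outcome to find the column space of $\Pi_a(w)$, and then use the known zeros to locate each column within that space.

For a mechanism matrix $\Pi$, let $\Pi^W$ consist of the rows with $r\in\mathcal R_W$, and let $\Pi^{-z}$ consist of the rows incompatible with $z$. A matrix with no rows has rank zero. The two steps correspond to the conditions
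$$
\mathrm{rank}(\Pi^W)=q, \tag{3}
$$
$$
\mathrm{rank}(\Pi^{-z})=q-1\quad(z\in\mathcal Z). \tag{4}
$$

**Lemma 1.** *Let a mechanism matrix $\Pi$ satisfy (4). If the entries of $\Pi u$ sum to one and vanish at all profiles incompatible with $z$, then $u=e_z$. In particular, $\Pi$ has rank $q$.*

*Proof.* The null space of $\Pi^{-z}$ has dimension one and contains $e_z$. Thus $u=\lambda e_z$, and summing the entries of $\Pi u$ gives $\lambda=1$. If $\Pi v=0$, applying this to $u=e_z+v$ gives $v=0$. ∎

### 3.2 Rank conditions and identification of the joint distribution

The argument is simplest when all confounders are categorical.

**Proposition 1.** *Let $X=Z$ and let Assumption 2 hold. For $a=0,1$, suppose that $\Pi_a$ satisfies (4) and that the $q$ measures $\mathrm{pr}(A=a,Z=z,Y\in\cdot)$ are linearly independent. Then no other distribution satisfying Assumption 2 is observationally equivalent to this one.*

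*Proof.* As $B$ varies, the vectors $F(B)=E\{I(A=a,Y\in B)e_Z\}$ span $\mathbb R^q$. By (2), the observable vectors
$$
E\{I(A=a,Y\in B)e_O\}=\Pi_aF(B)
$$
span the $q$-dimensional column space of $\Pi_a$. For an equivalent distribution, these vectors lie in the column space of its matrix $\tilde\Pi_a$, which has only $q$ columns. The two column spaces therefore coincide. Lemma 1, applied to each column of $\tilde\Pi_a$, gives $\tilde\Pi_a=\Pi_a$. Since $\Pi_a$ has rank $q$, the vectors $F(B)$ also agree. ∎

**Example 1.** Let $X\in\{0,1\}^3$, and suppose that every unit misses exactly one confounder. Fix $a$, and let $\pi_j(x)>0$ be the probability that $X_j$ is the missing one. For $\{j,k,l\}=\{1,2,3\}$, each face of the cube with $x_l$ fixed contains four values of $x$. Four rows of $\Pi_a$ are supported on that face. With arguments $(x_j,x_k)$, their determinant is, up to sign,
$$
\pi_j(0,0)\pi_j(1,1)\pi_k(0,1)\pi_k(1,0)-\pi_j(0,1)\pi_j(1,0)\pi_k(0,0)\pi_k(1,1).
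$$
It is non-zero when the odds ratio of $X_j$ and $X_k$ on that face differs between units missing $X_j$ and units missing $X_k$.

Suppose that all six determinants are non-zero. Then $\Pi_a^{-z}u=0$ forces $u$ to vanish on the three faces that avoid $z$, so (4) holds. One such mechanism is $(\pi_1,\pi_2,\pi_3)\propto(2^{x_1x_2},2^{x_2x_3},2^{x_3x_1})$.

For general confounders we use a uniform version of (3).

**Assumption 5.** There are $c>0$ and versions of $\Pi_0(\cdot)$ and $\Pi_1(\cdot)$ such that, for $a=0,1$ and almost every $w$ given $A=a$, the matrix $\Pi_a(w)$ satisfies (4), and $\|\Pi_a^W(w)u\|\ge c\|u\|$ for all $u\in\mathbb R^q$.

**Remark 1.** Assumption 4 implies Assumption 5 for every choice of $D$, because the rows of the complete pattern form a diagonal matrix with diagonal entries at least $c$. The two assumptions coincide when $D$ is empty. In Example 1, Assumption 5 holds although $\mathrm{pr}(R=1_p)=0$.

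Define $L_a(w)$ by taking $\{\Pi_a^W(w)^{\mathrm T}\Pi_a^W(w)\}^{-1}\Pi_a^W(w)^{\mathrm T}$ and inserting a zero column for each profile with $r\notin\mathcal R_W$. Set $L_a(w)=0$ on the exceptional null set in Assumption 5. Then $\|L_a\|\le1/c$, and $L_a\Pi_a$ is almost surely the identity. The vector $L_a(W)e_O$ is a function of the observed data, since it vanishes unless $W$ is recorded.

**Theorem 1.** *Under Assumptions 2, 3 and 5, the distribution of $(A,X,Y,R)$ is identifiable: two observationally equivalent distributions satisfying these assumptions are equal. For every bounded $b$,*
$$
E\{b(W,Y)e_Z\mid A=a\}=E\{b(W,Y)L_a(W)e_O\mid A=a\}. \tag{5}
$$
*If Assumption 1 also holds, then (1) and (5) identify $\tau$.*

*Proof.* Let $P$ and $\tilde P$ be two such distributions. Condition on $A=a$ and suppress $a$. Assumption 5 gives $\mathrm{pr}(R\in\mathcal R_W\mid X)\ge c$, so
$$
c\,\mathrm{pr}(W\in B)\le\mathrm{pr}(W\in B,R\in\mathcal R_W)\le\mathrm{pr}(W\in B),
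$$
and similarly for $\tilde P$. The middle term is observable. Hence the two distributions of $W$ have the same null sets.

Using the matrices of $P$, define the bounded function of the observed data
$$
g=e_O-\Pi(W)L(W)e_O.
$$
By (2), $E(g\mid X,Y)=0$, so $E(g\mid X_*,Y)=0$. The last equality concerns only the observed data, so it also holds under $\tilde P$. Applying (2) to $\tilde P$ gives
$$
\tilde E(g\mid X,Y)=\tilde\Pi(W)e_Z-\Pi(W)L(W)\tilde\Pi(W)e_Z,
$$
which is a bounded function of $X$. By Assumption 3 for $\tilde P$, it vanishes $\tilde P$-almost surely.

Thus $\tilde\Pi(W)e_Z$ lies in the column space of $\Pi(W)$. Its entries sum to one and vanish at the profiles incompatible with $Z$. Lemma 1 gives
$$
\tilde\Pi(W)e_Z=\Pi(W)e_Z\qquad\tilde P\text{-almost surely}. \tag{6}
$$
Consequently, $L(W)e_O$ has conditional mean $e_Z$ given $(X,Y)$ under both distributions, and (5) holds for both with the same $L$. The right side of (5) is an expectation of a function of the observed data, so the distributions of $(X,Y)$ agree. By (6), so do the conditional distributions of $R$. ∎

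When $D$ is empty, (5) is inverse probability weighting of the complete cases. In general, it distributes an incomplete case over the values of $Z$ with weights that may be negative.

### 3.3 Necessity of the rank conditions

For the converse, we consider distributions away from the boundary of the model, and we take each component of $W$ outside $X_*$ to be continuous. Fix a probability measure for $X_*$, an atomless probability measure for each other component of $W$, and a non-degenerate probability measure with finite mean for $Y$. Use counting measures for $A$, $Z$ and $R$. We write $\nu$ for any product of these measures and $f$ for densities with respect to $\nu$. Let $F_a(w,y)$ be the vector $\{f(a,w,z,y)\}_{z\in\mathcal Z}$.

**Definition 1.** A distribution is *regular* if

1. its density $f(a,x,y,r)$ is bounded and bounded away from zero for $r\in\mathcal R$; and
2. the smallest eigenvalue of $\Gamma_a(w)=\int F_a(w,y)F_a(w,y)^{\mathrm T}\,d\nu(y)$ is bounded away from zero.

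Given the first requirement, the second is automatic when $Z$ is empty, and it follows from Assumption 3 when $W$ is empty. Section S2 constructs regular distributions satisfying Assumptions 1–3 for every $\mathcal R$ and any number of confounders.

**Theorem 2.** *Let $P$ be regular and satisfy Assumptions 1–3.*

*(a) The distribution $P$ is identifiable among regular distributions satisfying Assumption 2 if and only if $\Pi_a(w)$ satisfies (3) and (4) for $a=0,1$ and almost every $w$.*

*(b) Otherwise, uncountably many regular distributions satisfying Assumptions 1–3 are observationally equivalent to $P$. If (3) fails, they do not all have the same $\tau$. If (4) fails in group $a$, the same is true unless $\mu_{1-a}$ satisfies one non-trivial linear equation, determined by $\mu_a$ and the distribution of $(A,X,R)$.*

The proof is in §S2.

**Remark 2.** Without complete cases, a regular distribution can be identifiable only if the confounders are missing not at random. Suppose that $1_p\notin\mathcal R$ and that $\mathrm{pr}(R=r\mid A,X)$ depends only on $(A,X_r)$. Take $u_z=\prod_{j\in D}v_j(z_j)$, where each $v_j$ is non-zero and sums to zero. Every $r\in\mathcal R_W$ omits some $j\in D$, so $\Pi_a^W(w)u=0$ and (3) fails.

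### 3.4 Sets of patterns that permit identification

Whether (3) and (4) can hold is decided by the inequalities
$$
\sum_{r\in\mathcal R_W}\frac1{J_{D\setminus r}}\ge1, \tag{7}
$$
$$
\sum_{r\in\mathcal R}(J_{S\cap r}-1)\ge J_S-1\qquad(S\subseteq D). \tag{8}
$$
Condition (8) compares numbers of free parameters. For each $S$, the marginal tables of $X_S$ recorded by the different patterns must together have at least as many as the joint table.

Let $\mathcal M$ be the set of mechanism matrices, which is a product of $q$ simplices.

**Theorem 3.** *(a) If (7) and (8) hold, then (3) and (4) hold outside a closed subset of $\mathcal M$ of Lebesgue measure zero. Moreover, Assumption 5 holds on a set of mechanisms $\{\Pi_0(\cdot),\Pi_1(\cdot)\}$ that is open and dense in the supremum norm.*

*(b) If (7) fails, then (3) fails throughout $\mathcal M$. If (8) fails, then (4) fails throughout $\mathcal M$. In either case, no regular distribution satisfying Assumptions 1–3 is identifiable.*

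*Proof.* First regard the entries of $\Pi$ at compatible pairs as distinct indeterminates. Different terms in the expansion of a minor are then different monomials. A submatrix therefore has full column rank for some values of the entries if and only if its columns can be matched to distinct compatible rows. By the theorem of Hall (1935), this happens if and only if every set of columns is compatible with at least as many rows.

When a matching exists, some maximal minor is non-zero at positive values of the indeterminates. Rescaling the columns shows that it is non-zero somewhere on $\mathcal M$. Being a polynomial, it is non-zero almost everywhere on $\mathcal M$.

For $T\subseteq\mathcal Z$, let $T_r=\{z_r:z\in T\}$. Hall's condition for $\Pi^W$ is $\sum_{r\in\mathcal R_W}|T_r|\ge|T|$ for all $T$. We have $|T_r|\ge|T|/J_{D\setminus r}$, with equality for $T=\mathcal Z$. This condition is therefore equivalent to (7).

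Next consider $\Pi^{-z}$ with its zero column $z$ deleted. If $z\in T$, the columns $T\setminus\{z\}$ are compatible with $\sum_r(|T_r|-1)$ of its rows. Hall's conditions for all $z$ are thus
$$
\sum_{r\in\mathcal R}(|T_r|-1)\ge|T|-1\qquad(\emptyset\ne T\subseteq\mathcal Z). \tag{9}
$$
Taking $T$ to have free coordinates in $S$ and fixed coordinates elsewhere shows that (9) implies (8).

For the reverse implication, we replace $T$ by a box, as in Bollobás and Thomason (1995), using the entropy argument of Chung et al. (1986). Let $\zeta$ be uniform on $T$, let $H$ denote entropy, and set
$$
\beta_j=\exp H(\zeta_j\mid\zeta_i,\ i\in D,\ i<j)\qquad(j\in D).
$$
The chain rule, and the fact that conditioning reduces entropy, give
$$
1\le\beta_j\le J_j,\qquad\prod_{j\in D}\beta_j=|T|,\qquad\prod_{j\in D\cap r}\beta_j\le\exp H(\zeta_r)\le|T_r|.
$$
The left side of (9) minus its right side is therefore at least
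$$
\Psi(\beta)=\sum_{r\in\mathcal R}\Big(\prod_{j\in D\cap r}\beta_j-1\Big)-\Big(\prod_{j\in D}\beta_j-1\Big).
$$
Since $\Psi$ is affine in each coordinate, it attains its minimum over $\prod_j[1,J_j]$ at a vertex. At the vertex with $\beta_j=J_j$ for $j\in S$ and $\beta_j=1$ otherwise, $\Psi\ge0$ is exactly (8). Hence (8) implies (9).

This proves the statements about (3) and (4). The set $\mathcal N\subseteq\mathcal M$ on which one of them fails is closed, because it is defined by the vanishing of minors. The last statement of (b) follows from Theorem 2.

Finally, suppose that (7) and (8) hold. The mechanisms whose values are bounded away from $\mathcal N$ form an open set, and they satisfy Assumption 5 by compactness. They are dense because $\mathcal M\setminus\mathcal N$ contains a finite $\epsilon$-net of $\mathcal M$ for every $\epsilon>0$, and we can round each $\Pi_a(w)$ to that net. ∎

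**Example 2.** If every confounder subject to missingness is continuous, then $D$ is empty and (7) requires $1_p\in\mathcal R$. Complete cases are necessary for regular distributions in this setting.

Now suppose that there are both continuous and categorical confounders, and that $\mathcal R$ consists of all patterns missing exactly one confounder. Some pattern records all of $Z$, so (8) holds. Condition (7) becomes $\sum_{j\in D}1/J_j\ge1$. Two binary confounders therefore suffice, whatever the number of continuous ones.

**Corollary 1.** *Let $X=Z$ consist of $p$ confounders with $J$ levels each, and let $\mathcal R=\{r:|r|\le k\}$. Then (7) and (8) hold if and only if*
$$
\sum_{i=1}^k\binom pi(J^i-1)\ge J^p-1. \tag{10}
$$
*For fixed $J$, the smallest such $k$, denoted by $k_p$, satisfies $k_p/p\to\alpha_J$, where $\alpha_J$ is the unique root in $(0,J/(J+1))$ of*
$$
-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)=(1-\alpha)\log J.
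$$

The proof is in §S3. For binary confounders, $k_5=2$, $k_9=3$, $k_{20}=6$ and $\alpha_2\approx0.227$. In comparison, Assumption 4 requires $k=p$.

## 4 Estimation of the average causal effect

Proposition 1 leads to a two-stage least squares estimator from $n$ independent and identically distributed observations. Choose a bounded vector $b(Y)$ such that $E\{I(A=a)e_Zb(Y)^{\mathrm T}\}$ has rank $q$ for both $a$. Under linear independence, indicators of finitely many suitable sets have this property. Write $\mathbb P_n$ for the sample mean.

In the first stage, let $\hat Q_a$ be the orthogonal projection onto the span of the leading $q$ left singular vectors of
$$
\hat M_a=\mathbb P_n\{I(A=a)e_Ob(Y)^{\mathrm T}\}.
$$
In the second stage, obtain column $z$ of $\hat\Pi_a$ by minimizing $\|v-\hat Q_av\|^2$ over vectors $v$ that sum to one and vanish at the profiles incompatible with $z$. With $\hat L_a$ the Moore–Penrose inverse of $\hat\Pi_a$, set
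$$
\hat f_a=\hat L_a\mathbb P_n\{I(A=a)e_O\},\qquad\hat g_a=\hat L_a\mathbb P_n\{I(A=a)e_OY\},
$$
$$
\hat\tau=\sum_{z}\{\hat f_0(z)+\hat f_1(z)\}\left\{\frac{\hat g_1(z)}{\hat f_1(z)}-\frac{\hat g_0(z)}{\hat f_0(z)}\right\}.
$$

**Proposition 2.** *Under Assumption 1, the conditions of Proposition 1 and $E(Y^2)<\infty$, the sequence $n^{1/2}(\hat\tau-\tau)$ converges in distribution to a normal variable with mean zero.*

*Proof.* The matrix $M_a=E(\hat M_a)$ has rank $q$ and the same column space as $\Pi_a$. Its $q$th singular value is positive and any later ones vanish, so the first stage is smooth near $M_a$.

At the population value, the second-stage objective is zero at $\Pi_ae_z$ and, by Lemma 1, nowhere else on the affine constraint set. This quadratic is therefore strictly convex on that set, and its minimizer depends smoothly on the projection.

Finally, $\Pi_a$ has rank $q$, and $\mathrm{pr}(A=a,Z=z)>0$ by linear independence. Thus $\hat\tau$ is locally a smooth function of sample means. By (2), this function equals $\tau$ at their expectations. The delta method completes the proof. ∎

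This limit is pointwise. By Remark 2, the estimator may be unstable when there are no complete cases and the mechanism is close to missing at random. We do not address estimation with continuous confounders.

# Supplementary material

## S1 A lemma for continuous confounders

The orthogonal projection onto the null space of a matrix $M$ is $\lim_{\epsilon\downarrow0}\epsilon(\epsilon I+M^{\mathrm T}M)^{-1}$, which is a Borel function of $M$. When this projection is non-zero, normalizing its first non-zero column gives a measurable choice of a unit null vector. We use both facts below.

**Lemma S1.** *Let $w=(x_*,w_1,\ldots,w_m)$ have the product distribution $\nu=\nu_*\times\nu_1\times\cdots\times\nu_m$, where $\nu_1,\ldots,\nu_m$ are atomless. Let $\nu(C)>0$, and let $b_1,\ldots,b_N$ be bounded measurable functions. Then there is a bounded $\phi$, vanishing outside $C$ but not almost everywhere, such that*
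$$
\int\phi(w)b_i(w)\,d\nu_j(w_j)=0\quad\text{almost everywhere}\qquad(1\le i\le N;\ 1\le j\le m).
$$

*Proof.* If $m=0$, take the indicator of $C$. Otherwise, we solve the equations on a random finite grid and average the solutions.

Fix an integer $n>Nm/\nu(C)$. Draw $V\sim\nu_*$ and $U_{jl}\sim\nu_j$ for $j\le m$ and $l\le n$, all independently. For $\iota\in\{1,\ldots,n\}^m$, let
$$
\omega_\iota=(V,U_{1\iota_1},\ldots,U_{m\iota_m}).
$$
Each $\omega_\iota$ has distribution $\nu$, and these points are almost surely distinct. A *line* is a set of $n$ indices obtained by varying one coordinate of $\iota$. There are $mn^{m-1}$ lines.

Let $\mathcal K$ be the random space of vectors $(\gamma_\iota)$ such that $\gamma_\iota=0$ whenever $\omega_\iota\notin C$, and $\sum_{\iota\in\ell}\gamma_\iota b_i(\omega_\iota)=0$ for every $i$ and every line $\ell$. Counting constraints gives
$$
E(\dim\mathcal K)\ge n^m\nu(C)-Nmn^{m-1}>0.
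$$
Hence $\mathcal K\ne\{0\}$ with positive probability.

As $B$ ranges over the countably many boxes with rational corners, the vectors $\chi_B=\{I(\omega_\iota\in B)\}_\iota$ almost surely include every standard basis vector. There is therefore a fixed $B$ for which the orthogonal projection $\gamma$ of $\chi_B$ onto $\mathcal K$ is non-zero with positive probability. Define the signed measure
$$
\lambda(\cdot)=E\sum_\iota\gamma_\iota I(\omega_\iota\in\cdot).
$$
Since $|\gamma_\iota|\le n^{m/2}$, we have $|\lambda(\cdot)|\le n^{3m/2}\nu(\cdot\cap C)$. Thus $\lambda$ has a bounded density $\phi$ that vanishes outside $C$. This density is non-zero because $\lambda(B)=E(\gamma^{\mathrm T}\chi_B)=E\|\gamma\|^2>0$.

If $g$ is bounded and does not depend on $w_j$, summing along the lines in direction $j$ gives
$$
\int g\,b_i\phi\,d\nu=E\sum_\iota\gamma_\iota g(\omega_\iota)b_i(\omega_\iota)=0.
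$$
The conclusion follows from Fubini's theorem. ∎

## S2 Proof of Theorem 2

Write $x_{-*}$ and $w_{-*}$ for the components of $x$ and $w$ outside $x_*$, and define
$$
(K_ah)(x_*,y)=\int h(x)f(a,x,y)\,d\nu(x_{-*}).
$$
For a regular distribution, Assumption 3 says that $K_a$ is injective on bounded functions, up to $\nu$-null sets. Under Assumption 2, the vector $\Pi_a(w)F_a(w,y)$ is the density of $(A=a,W,O,Y)$.

### S2.1 Sufficiency

Suppose that (3) and (4) hold almost everywhere. Let $\tilde P$ be regular, satisfy Assumption 2, and be observationally equivalent to $P$. Suppress $a$ and $w$. The patterns in $\mathcal R_W$ give $\Pi^WF=\tilde\Pi^W\tilde F$. Multiplying on the right by $F^{\mathrm T}\Gamma^{-1}$ and integrating over $y$, we obtain
$$
\Pi^W=\tilde\Pi^WG,\qquad G=\Big\{\int\tilde FF^{\mathrm T}d\nu(y)\Big\}\Gamma^{-1}.
$$
By regularity, $G$ is bounded in $w$. By (3), $G$ is invertible and $\tilde\Pi^W$ has rank $q$. Since $\tilde\Pi^W(\tilde F-GF)=0$, it follows that $\tilde F=GF$.

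The distribution of $(A,X_*,O,Y)$ is observable, so
$$
\int\{\tilde\Pi(w)G(w)-\Pi(w)\}F(w,y)\,d\nu(w_{-*})=0.
$$
Each row of the matrix in braces is a bounded function of $(w,z)$ annihilated by $K_a$. Hence $\tilde\Pi=\Pi G^{-1}$ almost everywhere. Lemma 1 gives $G^{-1}e_z=e_z$ for every $z$. Thus $\tilde\Pi=\Pi$ and $\tilde F=F$.

### S2.2 Equivalent distributions when (3) fails

By symmetry, suppose here and below that the failure occurs for $a=1$ on a set $C$ of positive measure. We leave the group $A=0$ unchanged, and write $\Pi=\Pi_1$, $F=F_1$, $K=K_1$ and $f_a(x)=f(a,x)$.

Choose a measurable unit vector $u(w)$ with $\Pi^W(w)u(w)=0$ on $C$, and set $u=0$ elsewhere. Apply Lemma S1 to the entries of $\Pi(w)u(w)$, and put $\delta(w,z)=\phi(w)u_z(w)$. This function is bounded and not almost everywhere zero. For a bounded probability density $\psi(y)$, define $P_t$ by keeping the missing data mechanism and replacing $f(1,x,y)$ with
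$$
f(1,x,y)+t\,\delta(x)\psi(y). \tag{S1}
$$

The observed density at profile $o=(r,s)$ changes by $t\psi(y)$ times the integral of $\phi(w)\{\Pi(w)u(w)\}_o$ over the components of $w$ that $r$ omits. For $r\in\mathcal R_W$, the integrand is zero. For other $r$, the integral is zero by Lemma S1. In particular, the total mass is unchanged. The perturbation is bounded, so for small $|t|$ the distribution $P_t$ is regular. It satisfies Assumption 2 and is observationally equivalent to $P$.

To check Assumption 3, call $t\ne0$ exceptional if there is a bounded non-zero $h_t$ with
$$
Kh_t+t\,c_t(x_*)\psi(y)=0,\qquad c_t(x_*)=\int h_t(x)\delta(x)\,d\nu(x_{-*}).
$$
Injectivity of $K$ implies that $c_t$ is not almost everywhere zero. For distinct exceptional $s$ and $t$, we have $K(sc_sh_t-tc_th_s)=0$, so $sc_sh_t=tc_th_s$. Integrating this against $\delta$ over $x_{-*}$ gives $(s-t)c_sc_t=0$.

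The sets $\{c_t\ne0\}$ thus have positive measure and pairwise null intersections. Only countably many $t$ can be exceptional, and $P_t$ satisfies Assumption 3 for all other small $t$.

### S2.3 Equivalent distributions when (4) fails

Suppose that $\Pi^{-z_0}(w)$ has rank less than $q-1$ on $C$, for some fixed $z_0$. Its null space has dimension at least two, so it contains a unit vector $u(w)$ whose entries sum to zero. Choose this vector measurably, with $u=0$ outside $C$. Define $P_t$ by
$$
G_t=I+t\,ue_{z_0}^{\mathrm T},\qquad F^{(t)}=G_tF,\qquad\Pi^{(t)}=\Pi G_t^{-1}=\Pi-\frac{t}{1+tu_{z_0}}\,\Pi u\,e_{z_0}^{\mathrm T}.
$$
The vector $\Pi u$ sums to zero and vanishes at the profiles incompatible with $z_0$. The compatible entries of $\Pi$ are bounded away from zero. Hence, for small $|t|$, $\Pi^{(t)}$ is a mechanism matrix and $P_t$ is regular. It satisfies Assumption 2 by construction, and it is observationally equivalent to $P$ because $\Pi^{(t)}F^{(t)}=\Pi F$.

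Regard a bounded $h$ as the vector $h(w)=\{h(w,z)\}_z$. Then $h^{\mathrm T}F^{(t)}=(G_t^{\mathrm T}h)^{\mathrm T}F$. Since $G_t$ is bounded and invertible, $P_t$ inherits Assumption 3 from $P$.

This perturbation also has the form (S1), with $\delta(w,z)=u_z(w)f_1(w,z_0)$ and with $\psi(y)$ replaced by $f(y\mid A=1,w,z_0)$.

### S2.4 The average causal effect

In both constructions, different values of $t$ give different distributions. Each is consistent with Assumption 1: given $X$, draw $Y(a)$ from the conditional distribution of $Y$ given $(A=a,X)$ under $P_t$, independently of $(A,R)$.

Let $\eta$ be the mean of the outcome density used in (S1). It is a constant in §S2.2 and equals $\mu_1(w,z_0)$ in §S2.3. Under $P_t$, the functions $f_1$ and $\mu_1$ become $f_1+t\delta$ and $(f_1\mu_1+t\delta\eta)/(f_1+t\delta)$. The first term in (1) is observable, so
$$
\tau(P_t)-\tau(P)=t\int\delta\left\{\frac{f_0(\eta-\mu_1)}{f_1+t\delta}-\mu_0\right\}d\nu(x). \tag{S2}
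$$
All functions here are bounded, and $f_1$ is bounded away from zero. Thus (S2) is analytic near $t=0$.

When (3) fails, consider the coefficient of $t^2$,
$$
-\int\delta^2f_0f_1^{-2}(\eta-\mu_1)\,d\nu(x).
$$
It is a non-constant affine function of the constant $\eta$. The reference measure of $Y$ is non-degenerate, so there are bounded densities $\psi$ with two different means. At least one of them makes this coefficient non-zero.

When (4) fails, the coefficient of $t$ is non-zero unless
$$
\int\delta\mu_0\,d\nu(x)=\int\delta f_0f_1^{-1}(\eta-\mu_1)\,d\nu(x).
$$
This is the linear equation in the theorem. It is non-trivial because $\delta\ne0$.

If either coefficient is non-zero, then (S2) is non-zero for all sufficiently small $t\ne0$. This completes the proof of Theorem 2. ∎

### S2.5 An example of a regular complete distribution

Let $B_1,B_2,\ldots$ list all products of open intervals with rational or infinite endpoints. Give $(A,X)$ a constant density, take the uniform reference measure on $[0,1]$ for $Y$, and set
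$$
f(y\mid a,x)=1+\sum_{i\ge1}3^{-i}I(x\in B_i)\cos(2\pi iy).
$$
This density lies in $[1/2,3/2]$. If $E\{h(X)\mid A=a,Y\}=0$, its Fourier coefficients give $\int_{B_i}h\,d\nu=0$ for all $i$. Hence $h=0$, and Assumption 3 holds.

Each set $\{Z=z\}$ agrees with some $B_i$ on the sample space, so Bessel's inequality bounds the eigenvalues of $\Gamma_a(w)$ uniformly from below. Combining this distribution with any outcome-independent mechanism whose pattern probabilities are bounded away from zero gives a regular distribution. Potential outcomes satisfying Assumption 1 can be constructed as in §S2.4.

## S3 Proof of Corollary 1

For $|S|=n\ge1$, let
$$
\rho_n=\sum_{r\in\mathcal R}\frac{J^{|S\cap r|}-1}{J^n-1},
$$
which by symmetry depends on $S$ only through $n$. Fix $n\ge2$ and a pattern $r$ with $|S\cap r|=i$. The ratio $i/(1-J^{-i})$ increases for $i\ge1$, because $1-J^{-i}$ is concave in $i$ and vanishes at zero. Therefore
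$$
\frac1n\sum_{j\in S}\big(J^{|(S\setminus\{j\})\cap r|}-1\big)=J^i-1-\frac inJ^{i-1}(J-1)\ge(J^i-1)\frac{J^{n-1}-1}{J^n-1},
$$
where both sides are zero if $i=0$. Summing over $r$ gives $\rho_{n-1}\ge\rho_n$. Hence (8) is equivalent to $\rho_p\ge1$, which is (10). Moreover, (10) gives $\sum_rJ^{|r|}\ge J^p$, which is (7).

Let $\kappa(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)+\alpha\log J$. This function increases strictly from $0$ to $\log(J+1)$ on $[0,J/(J+1)]$. The standard entropy bounds for binomial coefficients give
$$
\frac{e^{p\kappa(i/p)}}{2(p+1)}\le\binom pi(J^i-1)\le e^{p\kappa(i/p)}\qquad(1\le i\le p).
$$
For $k=\lfloor\alpha p\rfloor$ with $0<\alpha<J/(J+1)$, the left side of (10) is therefore $\exp\{p\kappa(\alpha)+o(p)\}$. For all large $p$, (10) holds if $\kappa(\alpha)>\log J$ and fails if $\kappa(\alpha)<\log J$. Since $\kappa(\alpha_J)=\log J$, we conclude that $k_p/p\to\alpha_J$. ∎
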